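# Uniqueness and Depth of Strategy Evaluation Functions for Infinite Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Strategy improvement solves a parity or mean payoff game by local search on a *measure*, a function that assigns values to positional strategies. We ask how much freedom there is in choosing this function. We allow arbitrary measures, which may depend on the whole game and need not be efficiently computable.

Call a measure *sound* if, in every subgame in which the optimizing player can win somewhere, every local optimum under single switches wins somewhere. We construct one-player parity games with $n$ vertices and $k$ colors ($k\ge4$ even, $n\ge40k$) on which every sound measure admits at least $(n/(8k)-4)^{k-1}$ successive improving switches. Binary one-player parity games force $2^{\Omega(n)}$ switches. Mean payoff games with largest absolute weight at most $W\ge4$ force $\Omega(n^2W)$ switches when $n\ge18\log_2W$. These bounds come close to the upper bounds that Björklund, Sandberg, and Vorobyov proved for their own measures.

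Under a further requirement the order itself is determined. Every sink parity game with distinct colors embeds into a game of linear size with the following property. If the local optima of a measure secure the best recurring color in all subgames, then at the embedded admissible strategies it has exactly the improving switches of the Vöge–Jurdziński measure. A similar theorem holds for mean payoff games.

## Contents

1 Introduction
2 Preliminaries
3 Forcing Relations
4 Uniqueness of the Standard Measure
5 Depth of Measures for Parity Games
6 Depth of Measures for Mean Payoff Games
7 Conclusions

## 1 Introduction

A strategy improvement algorithm has two ingredients. A measure says which changes of the current strategy are improvements, and a switching rule chooses among them. Many rules have been proposed and analyzed. The discrete measures in use, however, are all variants of one idea: compare the loops that two strategies lead to, and then compare the paths to these loops.

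Björklund, Sandberg, and Vorobyov [2] isolated the property of a measure that their subexponential algorithms need. It should be *recursively local-global* (RLG), so that local optima are global in every subgame. They also bounded the *depth* of their measures, the largest possible number of successive improvements. The bounds are $O(n^3(n/k+1)^k)$ for parity games with $n$ vertices and $k$ colors, and $O(n^2W)$ for mean payoff games with largest absolute weight $W$. In [2, Section 9.1.5] they asked whether shallower measures exist, and refuted one candidate. That question has since gained importance. Parity games can be solved in quasi-polynomial time [4], the same has been announced for mean payoff games [11], and a measure of quasi-polynomial depth would make *every* switching rule finish in quasi-polynomially many steps.

The RLG property makes no mention of loops or paths, and so it suggests a more basic question: *does correctness in all subgames already determine the measure?* At first sight it should not. Correctness separates winning strategies from losing ones, while the measure does most of its work among strategies that all lose. We show that the order on these strategies is nevertheless forced.

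**1. Uniqueness.** Let $G$ be a mean payoff game, or a parity game with distinct colors, that has an *exit*, a losing self-loop playing the role of the retreat vertex of [2]. Call a strategy *admissible* if it allows no other losing cycle. We embed the strategies of $G$ into those of a game $\widehat G$ of linear size. Consider any measure on $\widehat G$ that is *cautious*, meaning roughly that it is correct in subgames without relying on switches to inadmissible strategies. At admissible strategies that win nowhere, it must reward every switch that the standard shortest path measure rewards (Theorem 4.1). Lower bounds for switching rules therefore carry over to other measures (Corollary 4.3).

**2. Depth for parity games.** Here we assume only soundness, and not caution. Some one-player games force depth $(n/(8k)-4)^{k-1}$, for even $k\ge4$ and $n\ge40k$ (Theorem 5.3). For fixed even $k\ge4$, the best achievable depth thus lies between $\Omega(n^{k-1})$ and $O(n^{k+3})$. Binary games force depth $2^{\Omega(n)}$ (Theorem 5.4).

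**3. Depth for mean payoff games.** For $W\ge4$ and $n\ge18\log_2W$, both sound and cautious measures need depth $\Omega(n^2W)$ (Theorem 6.1). In this range the measure of [2] is optimal among cautious measures, up to a constant factor.

The underlying idea is simple. Suppose a switch at $u$ replaces a path from $u$ to $z$ by a better one. Add an edge from $z$ back to $u$ that closes a winning cycle with the new path and a losing cycle with the old one. Making both switches wins, so the measure must reward one of them. If it does not reward the losing cycle, it rewards the better path. Two further arguments make this general. An induction replaces the single back edge by reversals of edges already in the game, which also handles the opponent's choices. A game with two copies deals with measures that do reward losing cycles.

The closest earlier result is due to Ohlmann [10], who showed that a valuation fit for strategy improvement cannot be defined over the leaves of a universal tree; see also [8]. Koh and Loho [8] circumvent this with labels that are carried from one iteration to the next and are not a function of the strategy. Our bounds assume nothing about how values are built, and they are far above the quasi-polynomial barrier for universal trees [5]. Exponential improving sequences for the *standard* measures are well known [3, 6], and our counters follow the familiar pattern going back to Klee and Minty [7]. What is new is that all sound measures have such sequences. In black-box lower bounds such as [1], an adversary chooses the function, whereas here the game is fixed and the designer chooses the function. Maat [9] studies the set of winning strategies and shows that it is lopsided. We study what this set implies about the order on its complement.

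**Outline.** Section 2 defines the classes of measures. Section 3 introduces forcing relations and proves the two lemmas used throughout. Section 4 proves uniqueness, and Sections 5 and 6 prove the bounds on depth.

## 2 Preliminaries

### 2.1 Games and Strategies

A game is a finite directed graph $G=(V,E)$ in which every vertex has a successor and belongs to Max (Player 0) or to Min. It is *one-player* if Max owns all vertices, and *binary* if all outdegrees are at most two.

In a *parity game* the vertices have positive integer colors. The payoff of a play is the largest color seen infinitely often, and payoffs are ordered by $\cdots\prec3\prec1\prec2\prec4\prec\cdots$. In a *mean payoff game* the edges have integer weights, and the payoff is the lower limit of the average weight. A simple cycle is *good* if its largest color is even, respectively if its weight is positive. Otherwise it is *bad*.

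A *strategy* $\sigma$ selects a successor at each vertex of Max, and $G_\sigma$ is the graph without his unselected edges. The strategy *wins from* $v$ if all simple cycles reachable from $v$ in $G_\sigma$ are good. It is *hopeless* if it wins from no vertex.

As in [2], the strategies form a product of finite sets, the *hyperstructure* of $G$. Deleting some of Max's edges gives a *subgame*, whose strategies form a *substructure*. A *switch* changes $\sigma$ at one vertex to a *neighbor* $\sigma[v\mapsto u]$. The switches of $\sigma$ *toward* $\tau$ are the strategies $\sigma[v\mapsto\tau(v)]$ with $\tau(v)\ne\sigma(v)$.

### 2.2 Exits and the Standard Measure

**Definition 2.1 (Exit)** An *exit* is a vertex $\bot$ whose only outgoing edge is a self-loop, and which has color 1, respectively a loop of weight 0. A strategy $\sigma$ is *admissible* if the exit loop is the only bad cycle of $G_\sigma$. It is *grounded* if it is admissible and hopeless, or equivalently, if it is admissible and every vertex reaches $\bot$ in $G_\sigma$. □

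For admissible $\sigma$ in a mean payoff game, let $\mathrm{val}_\sigma(v)$ be the least weight of a path from $v$ to $\bot$ in $G_\sigma$, or $+\infty$ if there is none. The *standard measure* compares these vectors componentwise [2, Section 8.3].

In a parity game with an exit and pairwise distinct colors, let $t(v)\ge1$ be the rank of the color $c(v)$ among the vertices $v\neq\bot$. Charge the weight $(-1)^{c(v)}2^{t(v)}$ whenever $v$ is left. Good cycles are then exactly the positive ones, and we define the standard measure as before. On grounded strategies it is the order of Vöge and Jurdziński [12]; see [6, Section 5].

**Lemma 2.2** *Let $\sigma$ and $\sigma'$ differ only at $u$, and let neither allow a negative cycle. If $\mathrm{val}_\sigma(u)\le\mathrm{val}_{\sigma'}(u)$, then $\mathrm{val}_\sigma\le\mathrm{val}_{\sigma'}$ at all vertices.*

**Proof.** We have $\mathrm{val}_\sigma(v)=\min\{A(v),B(v)+\mathrm{val}_\sigma(u)\}$. Here $A(v)$ is the least weight of a path from $v$ to $\bot$ avoiding $u$, and $B(v)$ is the least weight of a path from $v$ that ends on first reaching $u$. Neither depends on the choice at $u$. □

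### 2.3 Sound, Cautious, and Exact Measures

A *measure* on $G$ is any function $f$ from strategies to a partially ordered set. A switch from $\sigma$ to $\sigma'$ is *profitable* if $f(\sigma)<f(\sigma')$. A strategy is *stable* in a substructure if it has no profitable switch within it. The *depth* of $f$ is the largest number of successive profitable switches.

**Definition 2.3 (Requirements)**

1. A measure is *sound* if, whenever $\sigma$ is hopeless and $\tau$ is not, some switch of $\sigma$ toward $\tau$ is profitable.
2. A measure on a game with an exit is *cautious* if, whenever $\sigma$ is grounded and $\tau$ is not hopeless, some switch of $\sigma$ toward $\tau$ is both admissible and profitable. Such a measure need only be defined on admissible strategies.
3. A measure is *exact* if, in every subgame, every stable strategy secures the optimal payoff of that subgame from every vertex. □

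By considering the subgame that retains only the choices of $\sigma$ and $\tau$, we see that item 1 agrees with the definition in the abstract. Exact measures are sound. So is every RLG-function whose maxima solve the corresponding subgames. This includes the parity measure of [2], by its Theorem 9.20 and Corollary 9.22.

**Remark.** If values depend only on the graph $G_\sigma$, then correctness in subgames is just correctness of the measure on other games. Some such requirement is necessary. Without it, minus the Hamming distance to a fixed optimal strategy would be a correct measure of depth at most $|V|$. □

**Proposition 2.4**

1. *The standard measure is cautious.*
2. *Suppose that every bad cycle other than the exit loop has a lower payoff than the exit loop. Then an exact measure is cautious, and none of its profitable switches leads from an admissible strategy to an inadmissible one.*

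**Proof.** (1) Let $\sigma$ be grounded. A switch at $x$ to $y$ with $w(x,y)+\mathrm{val}_\sigma(y)>\mathrm{val}_\sigma(x)$ is admissible and profitable [2, Theorem 8.8]. Suppose no switch toward $\tau$ is of this kind. Then every vertex $x$ has an edge in $G_\tau$ with $w(x,y)+\mathrm{val}_\sigma(y)\le\mathrm{val}_\sigma(x)$. Following these edges always leads to a nonpositive cycle, so $\tau$ is hopeless.

(2) Suppose a profitable switch leads from an admissible $\sigma$ to an inadmissible $\rho$. Then $\rho$ is stable in the substructure $\{\sigma,\rho\}$. But $\sigma$ secures the payoff of the exit everywhere, and $\rho$ does not. This contradicts exactness. Caution now follows from soundness. □

## 3 Forcing Relations

Throughout this section $H$ is a game with an exit.

**Definition 3.1 (Forcing Relation)** A *forcing relation* is an acyclic relation $\lhd$ between neighboring strategies of $H$ such that, whenever $\sigma\lhd\sigma'$:

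1. $\sigma$ is hopeless and $\sigma'$ is admissible;
2. if $\sigma$ is admissible, there is a *witness*, that is, a strategy $\tau$ that is not hopeless and such that every switch $\rho$ of $\sigma$ toward $\tau$ satisfies $\rho=\sigma'$ or $\rho\lhd\sigma$. □

### 3.1 Cautious Measures

**Lemma 3.2** *If $f$ is cautious, $\sigma$ is admissible, and $\sigma\lhd\sigma'$, then $f(\sigma)<f(\sigma')$.*

**Proof.** We use induction on the length of a longest $\lhd$-path ending in $\sigma$. Some switch $\rho$ of $\sigma$ toward the witness is admissible and has $f(\sigma)<f(\rho)$. If $\rho\lhd\sigma$, the inductive hypothesis gives $f(\rho)<f(\sigma)$, a contradiction. Hence $\rho=\sigma'$. □

### 3.2 Sound Measures

A sound measure may prefer some bad cycle to the exit. We therefore take two copies of the game and let one of them hold that cycle while the other one is forced.

Fix a forcing relation and a set of vertices called *entries*. We require that, for each inadmissible $\rho$ occurring in the relation, some entry reaches in $H_\rho$ a bad cycle other than the exit loop. Unless stated otherwise, all vertices except $\bot$ are entries.

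**Definition 3.3 (Twin Game)** The *twin* of $H$ consists of two copies of $H-\bot$ and a *hub*. The hub belongs to Max and has an edge to each entry in both copies.

In a parity game, the edges into $\bot$ are redirected to the hub, whose color is the least even number not below any color of $H$.

In a mean payoff game with $n$ vertices and absolute weights at most $W\ge1$, these edges are redirected to the start of a path that leads to the hub. The path has $n$ edges of weight $W$ and belongs to Max. Edges leaving the hub have weight 0. □

In both cases every simple cycle through the hub is good. The twin has at most $2n-1$ vertices in the parity case, and at most $3n$ in the mean payoff case.

**Lemma 3.4 (Twin Lemma)** *Suppose $\sigma_0\lhd\sigma_1\lhd\dots\lhd\sigma_L$, where $L\ge1$ and all $\sigma_j$ are hopeless. Then every sound measure on the twin of $H$ has depth at least $L$.*

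**Proof.** If $\sigma_0$ is admissible, the witness for $\sigma_0\lhd\sigma_1$ differs from both strategies, so some $\rho\lhd\sigma_0$ exists. By acyclicity, we can extend the path backward until it starts at an inadmissible strategy $\rho_0$.

Let $\ell(\alpha)$ be the length of a longest $\lhd$-path starting at $\alpha$. Write strategies of the twin as $(\alpha,\beta,z)$, where $\alpha,\beta$ are used in the two copies and $z$ is the choice at the hub. Call such a strategy *parked* if $z$ reaches a bad cycle inside its own copy, and call $\min\{\ell(\alpha),\ell(\beta)\}$ its *reserve*. There is a parked strategy $(\rho_0,\rho_0,z)$, and its reserve is at least $L$. So it suffices to prove the following claim.

*A parked strategy with positive reserve has a profitable switch to a parked strategy whose reserve is smaller by at most one.*

Let $(\alpha,\beta,z)$ be such a strategy, with $z$ in the first copy, say. Both $\alpha$ and $\beta$ are hopeless in $H$, so every vertex of the twin reaches a bad cycle or the hub. The hub reaches a bad cycle. Thus $(\alpha,\beta,z)$ is hopeless. Choose $\beta'$ with $\beta\lhd\beta'$ and $\ell(\beta')=\ell(\beta)-1$.

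**Case 1: $\beta$ is admissible.** Let $\tau$ be the witness. It wins in $H$ from some vertex, which cannot reach the exit under $\tau$. Hence $(\alpha,\tau,z)$ is not hopeless. By soundness, some profitable switch leads to $(\alpha,\rho,z)$ with $\rho=\beta'$ or $\rho\lhd\beta$. This strategy is parked, and $\ell(\rho)\ge\ell(\beta)-1$.

**Case 2: $\beta$ is inadmissible.** Let $z'$ be an entry of the second copy that reaches a bad cycle inside this copy under $\beta$. Since $\beta'$ is admissible and cycles through the hub are good, $(\alpha,\beta',z')$ wins from the hub. By soundness, the switch to $(\alpha,\beta',z)$ or the switch to $(\alpha,\beta,z')$ is profitable. Both strategies are parked, and neither has lost more than one unit of reserve. □

## 4 Uniqueness of the Standard Measure

**Theorem 4.1 (Uniqueness)** *Let $G$ be a mean payoff game with an exit, or a parity game with an exit and pairwise distinct colors. There are a mean payoff (respectively parity) game $\widehat G$ with an exit, having $O(|V|+|E|)$ vertices and edges, and an isomorphism $\sigma\mapsto\hat\sigma$ from the hyperstructure of $G$ onto a substructure of that of $\widehat G$, with the following properties.*

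1. *Every exact measure on $\widehat G$ is cautious.*
2. *Let $f$ be any cautious measure on $\widehat G$. If $\sigma$ is grounded and the switch from $\sigma$ to $\sigma'$ is profitable for the standard measure of $G$, then $f(\hat\sigma)<f(\hat\sigma')$.*

*In the mean payoff case, the weights grow by a factor $O(|V|+|E|)$.*

### 4.1 The Construction

First subdivide every edge of $G$ except the exit loop. In a mean payoff game, move the weight of each edge to its new vertex and give the old vertices weight 0. In a parity game, keep the vertex weights of Section 2.2 and give the new vertices weight 0. Now every vertex $v\ne\bot$ has a weight $w(v)$, and the exit has the only self-loop. Strategies and their values are unchanged.

The game $\widehat G$ has *nodes* $v^-$ and $v^+$ for every $v\ne\bot$, and a node $\bot^-$. All nodes belong to Max. They are joined by *links*, each of which consists of two opposite edges with opposite *lengths* $\omega$:

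- a link $\{v^-,v^+\}$ with $\omega(v^-,v^+)=w(v)$, for every $v\ne\bot$;
- a link $\{v^+,u^-\}$ of length 0, for every edge $(v,u)$ with $v\ne\bot$.

No pair of nodes is linked twice. There is also an edge from $\bot^-$ to the exit $\bot$. For each vertex $v\neq\bot$ of Min there is a vertex $m_v$ of Min, with an edge from $v^+$ and an edge to $u^-$ for every successor $u$ of $v$. These additional edges have length 0.

We choose weights or colors so that the following holds.

> (∗) A simple cycle other than the exit loop is good if its length is nonnegative. Otherwise it is bad and has a lower payoff than the exit loop.

For mean payoff games, give each edge except the exit loop the weight $N\omega+1$, where $N$ is one more than the number of vertices. Then (∗) is immediate.

For parity games, consider a link of length $\pm2^t$. Subdivide its positive direction by a vertex of color $2t+2$, and its negative direction by a vertex of color $2t+1$. The exit has color 1 and all remaining vertices have color 2. A simple cycle using both directions of one link visits just its two nodes, has length 0, and is good. On any other simple cycle, the nonzero link with the largest $t$ determines both the sign of the length and the largest color. If there is no nonzero link, the length is 0 and the largest color is 2. This proves (∗), and item 1 of the theorem follows from Proposition 2.4.

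The strategy $\hat\sigma$ moves from $v^-$ to $v^+$ and from $\bot^-$ to $\bot$. From $v^+$ it moves to $\sigma(v)^-$ if Max owns $v$, and to $m_v$ otherwise. Paths and cycles under $\hat\sigma$ correspond to those under $\sigma$, with lengths equal to weights.

### 4.2 Proof of Uniqueness

Under a strategy $\pi$ of $\widehat G$, say that a node $x$ *steps to* $y$ if $y$ is the next node, or the exit, on some path from $x$. Every step except $\bot^-\to\bot$ joins the ends of a link and has the length of that link. For every link $\{x,y\}$, Max has a choice at $x$ that steps to $y$ only. Simple cycles other than the exit loop correspond to simple cycles of steps.

For admissible $\pi$, let $p_\pi(x)$ be the least length of a path from $x$ to $\bot$, or $+\infty$ if there is none.

**Lemma 4.2** *For neighbors $\pi,\pi'$ differing at $u$, put $\pi\lhd\pi'$ if $\pi$ is hopeless, $\pi'$ is admissible, and either $\pi$ is inadmissible or $p_\pi(u)<p_{\pi'}(u)$. This is a forcing relation.*

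**Proof.** No arc enters an inadmissible strategy. Along arcs between admissible strategies, the vector $p$ strictly increases in the componentwise order, by Lemma 2.2. So the relation is acyclic, and it remains to find witnesses.

Let $\pi\lhd\pi'$ with $\pi$ grounded, and write $p=p_\pi$. All values of $p$ are finite. Define the usual reduced *cost*

$$c(x,y)=\omega(x,y)+p(y)-p(x).$$

The two directions of a link have opposite costs, and the cost of a cycle equals its length. All steps of $\pi$ have nonnegative cost. From every node, $\pi$ has a simple path of zero-cost steps to the exit, which we call a *tight path*.

**1. All steps of $\pi'$ have nonnegative cost.** Suppose $u$ steps to $y$ under $\pi'$ and $c(u,y)<0$. Follow a tight path from $y$. If it meets $u$, then $\pi'$ has a negative cycle. If it does not, then $p_{\pi'}(u)<p(u)$. Both conclusions contradict $\pi\lhd\pi'$.

**2. The witness.** Let $Z$ be the set of nodes reachable from $u$ by zero-cost steps of $\pi'$, including $u$. No node of $Z$ steps to the exit under $\pi'$. Indeed, the step $\bot^-\to\bot$ has cost 0, so it would give $p_{\pi'}(u)\le p(u)$.

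Let $Y$ be the set of nodes outside $Z$ to which some node of $Z$ steps under $\pi'$. For $y\in Y$, choose among these steps one of least cost. Let $r(y)\in Z$ be its origin and $c_y>0$ its cost. Obtain $\tau$ from $\pi'$ by letting each $y\in Y$ step to $r(y)$ only.

Under $\tau$, no step leaves $Z\cup Y$. Steps inside $Z$ have nonnegative cost. A visit to $y\in Y$ costs at least $c_y$ on entering and exactly $-c_y$ on leaving. So all cycles in $Z\cup Y$ have nonnegative length, and $\tau$ wins from $u$ by (∗).

**3. The other switches toward $\tau$.** Apart from $\pi'$, these are the strategies $\rho$ obtained from $\pi$ by letting one $y\in Y$ step to $r(y)$. The new step has cost $-c_y<0$. Follow a tight path from $r(y)$.

If this path meets $y$, then $y$ lies on a negative cycle under $\rho$, and $\rho$ is inadmissible. Otherwise $y$ reaches the exit under $\rho$ along a path of length $p(y)-c_y$. Then $\rho$ is inadmissible or $p_\rho(y)<p(y)$.

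In both cases $\rho$ does not win from $y$. Every vertex reaches $y$ or the exit under $\rho$, so $\rho$ is hopeless. Hence $\rho\lhd\pi$. □

**Proof of Theorem 4.1.** Only item 2 remains. Let $\sigma,\sigma'$ be as stated, differing at $v$. Then $\hat\sigma$ is grounded and $\hat\sigma'$ is admissible. By Lemma 2.2 we have $\mathrm{val}_\sigma(v)<\mathrm{val}_{\sigma'}(v)$, and so $p_{\hat\sigma}(v^+)<p_{\hat\sigma'}(v^+)$. Thus $\hat\sigma\lhd\hat\sigma'$, and Lemma 3.2 applies. □

### 4.3 Consequences for Switching Rules

Call $G$ a *sink game* if it has an exit and all its strategies are hopeless. Say that it is *free of ties* if the exit loop is its only simple cycle of weight zero, and neighboring admissible strategies have different values.

Sink parity games with distinct colors are free of ties. No cycle but the exit loop has weight zero, since the weights are distinct signed powers of two. If two admissible neighbors had equal values, their shortest paths from the switched vertex would visit the same vertices in different orders. The union of these paths would contain a cycle, and this cycle would have weight zero.

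**Corollary 4.3** *Let $G$ be a sink game as in Theorem 4.1 that is free of ties, and let $f$ be any exact measure on $\widehat G$. For every admissible $\sigma$ and every neighbor $\sigma'$, we have $f(\hat\sigma)<f(\hat\sigma')$ if and only if the switch is profitable for the standard measure.*

**Proof.** If $\sigma'$ is admissible, both strategies are grounded, and one has a strictly larger standard value by Lemma 2.2. Apply Theorem 4.1 in that direction. If $\sigma'$ is inadmissible, it allows a negative cycle, so $\hat\sigma'$ is inadmissible. The switch is then profitable for neither measure, by Proposition 2.4. □

Consider a rule that sees only which switches are profitable, started at an admissible strategy. On the embedded subgame it has the same runs under every exact measure. For example, Friedmann [6] gives binary sink parity games on which making all profitable switches takes exponentially many iterations under the Vöge–Jurdziński measure. On the embedded copies of these games, the same holds under every exact measure.

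For measures that are only sound, Lemmas 4.2 and 3.4 give the following.

**Corollary 4.4** *Let $G$ be as in Theorem 4.1, and suppose its standard measure admits $L$ successive profitable switches among grounded strategies. Then every sound measure on the twin of $\widehat G$ has depth at least $L$.* □

## 5 Depth of Measures for Parity Games

The game $\widehat G$ uses many colors. To obtain sharp bounds we build forcing relations directly.

### 5.1 Tested Switches

Consider a one-player game with an exit, whose edges are divided into *forward* and *closing* edges. Every vertex has a forward edge, and the exit loop is the only cycle of forward edges. A *forward strategy* uses forward edges only, and is therefore grounded.

**Definition 5.1 (Tested Switch)** A switch at $u$ between forward strategies is *tested* by a closing edge $(z,u)$ if $z\ne u$ lies on both the old and the new path from $u$, and this edge forms a bad cycle with the old path and a good cycle with the new one. □

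**Lemma 5.2** *If $\sigma_0,\dots,\sigma_L$ is a sequence of tested switches, then there is a forcing relation with $\sigma_0\lhd\dots\lhd\sigma_L$.*

**Proof.** Let $(z_j,u_j)$ test the switch from $\sigma_j$ to $\sigma_{j+1}$. Put $\rho_j=\sigma_j[z_j\mapsto u_j]$, and take the arcs $\rho_j\lhd\sigma_j\lhd\sigma_{j+1}$. The strategy $\rho_j$ is inadmissible. It is hopeless because every vertex reaches the exit or $z_j$. The strategy $\sigma_{j+1}[z_j\mapsto u_j]$ wins from $u_j$ and is a witness for $\sigma_j\lhd\sigma_{j+1}$.

No arc enters any $\rho_j$, so acyclicity follows if the $\sigma_j$ are distinct. They are, because a tested switch replaces part of a path by a heavier one. In a parity game with $n$ vertices, use the weight $(-n)^c$ for color $c$. □

For the rest of this section we put colors on edges. An edge of color $c>1$ into $y$ stands for a path through an auxiliary vertex of color $c$, shared by all edges of that color into $y$. All other vertices have color 1.

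Let $P$ and $P'$ be paths ending in the same vertex $z$, and let $c\ge2$. Say that $P'$ *beats* $P$ *by color* $c$ if no color on either path exceeds $c$, and

- for even $c$, the color $c$ occurs on $P'$ but not on $P$;
- for odd $c$, the color $c$ occurs on $P$ but not on $P'$.

This property survives prepending edges of colors below $c$ to either path. If the new path from $u$ beats the old one by color $c$, then a closing edge $(z,u)$ of color $c-1$ tests the switch.

### 5.2 Games with $k$ Colors

**Theorem 5.3** *For every even $k\ge4$ and every $n\ge40k$, there is a one-player parity game with at most $n$ vertices and $k$ colors on which every sound measure has depth at least $(n/(8k)-4)^{k-1}$.*

**Proof.** Let $s$ be the largest even integer with $8k(s+2)\le n$. Then $s\ge2$ and $s>n/(8k)-4$.

**The game.** There are levels $i=2,\dots,k$. Level $i$ has two *pointers* $a_i$ and $b_i$. Its *inputs* are $a_{i+1}$ and $b_{i+1}$ if $i<k$, and the exit alone if $i=k$. For each input $x$, level $i$ has a *chain* $x[0],\dots,x[s]$. The forward edges along it are

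$$x[s]\to\dots\to x[0]\to x\quad(i\text{ even}),\qquad x[0]\to\dots\to x[s]\to x\quad(i\text{ odd}).$$

The last edge has color 1 and the others have color $i$. Each pointer has forward edges of color 1 to all chain vertices of its level. Each chain vertex of level $i$ has closing edges of color $i-1$ to the pointers of levels $i$ and $i-1$, where these exist.

For $j<j'$, the path from $x[j']$ beats the path from $x[j]$ by color $i$, when both are stopped at their first common vertex. Say that a pointer *leads* its level if both pointers of the level select the same chain and it selects the larger index.

**The switches.** For $i<k$ we define a procedure $\mathrm{Round}(i,x)$, with the following precondition:

- $x$ leads level $i+1$;
- both pointers of level $i$ select the chain of the other input;
- the pointers of each level $l<i$ select the chain of $a_{l+1}$.

Put $u_j=a_i$ for even $j$ and $u_j=b_i$ for odd $j$. For $j=0,\dots,s$, the procedure switches $u_j$ to $x[j]$ and then, if $j\ge1$ and $i>2$, calls $\mathrm{Round}(i-1,u_j)$.

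The calls alternate between $b_i$ and $a_i$, beginning with $b_i$ and ending with $a_i$. By induction on $i$, every call meets its precondition. On return, level $i$ selects the chain of $x$, and each level $l<i$ again selects the chain of $a_{l+1}$.

All these switches are tested. For $j=0,1$, the new path passes through the leader of level $i+1$, and the old path through the other pointer. So the new path beats the old one by color $i+1$, at a chain vertex of level $i+1$. That vertex has a closing edge of color $i$ to $u_j$. For $j\ge2$, the pointer moves from $x[j-2]$ to $x[j]$. The new path beats the old one by color $i$, at a chain vertex of level $i$, which has a closing edge of color $i-1$ to $u_j$.

Start with $a_k\mapsto\bot[0]$ and $b_k\mapsto\bot[1]$, and let each level $l<k$ select the chain of $a_{l+1}$. Run the same loop for $i=k$ and $x=\bot$, omitting its first two switches. Level 2 performs $s^{k-2}$ rounds, so there are at least $s^{k-1}$ tested switches.

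**The size.** Including auxiliary vertices, each level has at most $2+2(s+1)+2s+4=4s+8$ vertices. The twin thus has at most $8k(s+2)\le n$ vertices, and its hub has color $k$. Lemmas 5.2 and 3.4 complete the proof. □

### 5.3 Binary Games

**Theorem 5.4** *For every $L\ge1$ there is a binary one-player parity game with $O(L)$ vertices on which every sound measure has depth at least $2^L$.*

**Proof.** Level $i=1,\dots,L$ has vertices $a_i,b_i,p_i,q_i$. The vertex $a_i$ has forward edges of color 1 to $p_i$ and $q_i$. Each of $p_i,b_i,q_i$ has forward edges to $a_{i+1}$ and $b_{i+1}$, of color $2i+1$, $1$, and $2i$, respectively. Add forward edges $a_{L+1}\to a_{L+2}\to\bot$ of color 1, and $b_{L+1}\to a_{L+2}$ of color $2L+2$.

Each of the vertices $a_j,b_j$ has closing edges of colors $2j-3$ and $2j-2$ to all vertices of those levels among $1,\dots,L$ that equal $j-1$ or $j-2$.

Say that $x\in\{a_i,b_i\}$ *leads* if its path beats the path of the other vertex by color $2i$ or $2i+1$, at a vertex $a_{i+1}$ or $b_{i+1}$. Initially let $a_i\mapsto q_i$, and let $p_i,b_i,q_i$ select $a_{i+1}$, on all levels $1,\dots,L$. The vertex $b_{L+1}$ leads.

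The procedure $\mathrm{Round}(i,x)$ is called when $x\in\{a_{i+1},b_{i+1}\}$ leads, $p_i,b_i,q_i$ select the other of these two vertices, $a_i$ selects $q_i$, and the lower levels are in their initial state. It does nothing for $i=0$, and otherwise performs

$$p_i\mapsto x;\quad a_i\mapsto p_i;\quad b_i\mapsto x;\quad \mathrm{Round}(i-1,b_i);\quad q_i\mapsto x;\quad a_i\mapsto q_i;\quad \mathrm{Round}(i-1,a_i).$$

At the first call $b_i$ leads by color $2i+1$, and at the second call $a_i$ leads by color $2i$. The second call restores the initial state of the lower levels.

In each of the first four switches, the new path beats the old one by color $2i+2$ or $2i+3$, at the vertex $a_{i+2}$ or $b_{i+2}$ given by the lead of $x$. In the fifth switch it does so by color $2i+1$, at $x$. The required closing edges are present. Thus $\mathrm{Round}(L,b_{L+1})$ makes $5(2^L-1)\ge2^L$ tested switches.

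A vertex $z$ has at most 16 closing edges. Insert in front of $z$ a forward path of color 1, redirect the forward edges entering $z$ to its start, and move each closing edge leaving $z$ to its own vertex on this path. The game becomes binary, and the switches remain tested.

Finally, just before each switch, the path from $a_1$ passes through the origin of the testing edge. For the first four switches this holds because the paths from $a_{i+1}$ and $b_{i+1}$ both do. For the fifth it holds because $p_i,b_i,q_i$ all select $x$. So $a_1$ can serve as the only entry, and the twin is binary. Apply Lemmas 5.2 and 3.4. □

## 6 Depth of Measures for Mean Payoff Games

**Theorem 6.1** *Let $W\ge4$ and $n\ge18\log_2W$ be integers. There is a one-player mean payoff game with at most $n$ vertices and absolute weights at most $W$ on which every sound measure has depth at least $\lfloor n/12\rfloor^2\,W/4$.*

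*There is also such a game with an exit, and a zero-weight retreat edge from every vertex to the exit, on which every cautious measure has at least this depth.*

**Proof.** Put $m=\lfloor n/12\rfloor$ and $h=\lfloor\log_2W\rfloor-1$, so that $W/4<2^h\le W/2$.

**The game.** There is a chain $x_m\to\dots\to x_0\to\bot$. Its last edge has weight 0 and the others have weight $2^h$. Each level $i=0,\dots,h$ has two vertices $a_i,b_i$, and level $-1$ consists of $m$ *leaves*.

The vertices $a_h,b_h$ have forward edges of weight 0 to all chain vertices. A vertex $u$ on level $i<h$ has forward edges to $a_{i+1}$ and $b_{i+1}$. Both have weight $w_u$, where $w_u=2^i$ if $u=b_i$ and $w_u=0$ otherwise.

Regard the chain vertices as level $h+1$, and put $g(z)=2^{j-1}$ for $z$ on level $j\ge1$. Such a vertex $z$ has a closing edge of weight $1-w_u-g(z)$ to every $u$ on a level at most $j-2$. In addition, each chain vertex has closing edges of weight $1-2^{h+1}$ to $a_h$ and $b_h$. All absolute weights are at most $2^{h+1}\le W$.

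Say that $x\in\{a_i,b_i\}$ *leads* if, for some $z$ on a level above $i$, the path from $x$ reaches $z$ with weight $g(z)$, and the path from the other vertex reaches $z$ with weight $g(z)-2^i$. A switch of a vertex $u$ on level $i-1$ from the other vertex to the leader is then tested by $(z,u)$, since the old cycle has weight $1-2^i\le0$ and the new one has weight 1.

**The switches.** For $-1\le i<h$, the procedure $\mathrm{Round}(i,x)$ is called when $x$ leads level $i+1$, all of level $i$ selects the other vertex of level $i+1$, and each level $l<i$ selects $b_{l+1}$. For $i=-1$ it switches the $m$ leaves to $x$, one at a time. Otherwise it performs

$$a_i\mapsto x;\quad\mathrm{Round}(i-1,a_i);\quad b_i\mapsto x;\quad\mathrm{Round}(i-1,b_i).$$

After the first switch, the paths from $a_i$ and $b_i$ reach the same vertex $z$ as before, with weights $g(z)$ and $2^i+g(z)-2^{i+1}=g(z)-2^i$. So $a_i$ leads. After the second switch, $b_i$ leads with $z=x$. By induction, all calls meet their preconditions, and on return each level $l<i$ again selects $b_{l+1}$.

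Start with $a_h\mapsto x_0$ and $b_h\mapsto x_1$. Let level $h-1$ select $a_h$, and let each lower level $l$ select $b_{l+1}$. Put $u_j=a_h$ for even $j$ and $u_j=b_h$ for odd $j$. For $j=1,\dots,m$, switch $u_j$ from $x_{j-2}$ to $x_j$ if $j\ge2$, and call $\mathrm{Round}(h-1,u_j)$. The switch is tested by the closing edge $(x_{j-2},u_j)$, and at the call $u_j$ leads with $z=x_{j-1}$.

Each of these $m$ calls switches every leaf $2^h$ times. This gives at least $m^22^h\ge m^2W/4$ tested switches.

**The size.** The game has $2(m+h+2)$ vertices, so its twin has at most $6(m+h+2)$. This is at most $n$, because $h+2\le\log_2W+1\le n/12$. Lemmas 5.2 and 3.4 give the first claim.

Adding retreat edges to the game itself does not affect the forcing relation, so Lemma 3.2 gives the second claim. □

The standard measure is cautious and has depth $O(n^2W)$ [2, Section 8.5]. The second claim therefore determines the optimal depth of cautious measures, up to a constant factor, in the stated range.

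## 7 Conclusions

Path comparison is forced on strategy improvement by the requirement of correctness in subgames. Every cautious measure must reproduce the standard improvements on the grounded strategies of a suitably embedded game. Every sound measure has improving sequences nearly as long as the upper bounds of [2] allow, even on one-player games. In particular, no RLG-function that solves all subgames has quasi-polynomial depth on all parity games.

The depth bounds concern the longest improving sequence, and they do not exclude a fast switching rule. Corollary 4.3 transfers lower bounds for individual rules, but it uses exactness, and we do not know whether a similar transfer holds for all sound measures. Our proofs also use single switches in an essential way. It remains open whether parity games have shallow measures when a local optimum must withstand two simultaneous switches.
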